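\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assump}{Condition (A)}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\widetilde{\mathcal{F}}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Pn}{P_{n_0}}

\begin{document}

\title{Nearly Minimax Estimation in Nearly Linear Time for the Bernstein Polynomial Model and All Finite Mixtures of Known Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate Bernstein polynomial model is a mixture of $K$ known densities, and it is usually fitted by a slowly converging EM algorithm. We construct a randomized estimator, with no tuning parameter, for an arbitrary mixture of $K$ known densities. From the values of the components at $n$ observations it is computed in $O(nK\log^3 n)$ operations, the cost of $O(\log^3n)$ EM iterations. For every choice of components and every $n\ge3$, its maximal squared Hellinger risk over the model is at most $C\log^9(nK)(R_n+1/n)$, where $R_n$ is the minimax risk of that particular model and $C$ is a universal constant. No smoothness, separation or bound on likelihood ratios is assumed. The bound extends to an oracle inequality for densities outside the model, and to a data-driven treatment of the Bernstein degree. The maximum likelihood estimator does not have this universal property.
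\end{abstract}

\section{Introduction}

A density estimator should be both accurate and cheap to compute, and in several dimensions it is hard to have both. Bernstein polynomials illustrate the conflict. The estimators of Vitale \cite{Vitale} and Tenbusch \cite{Tenbusch} are explicit but cannot exploit high smoothness. Guan \cite{Guan} and Wang and Guan \cite{WG} treat the polynomial as a mixture of $K$ known beta densities and maximize the likelihood by the EM algorithm. Wang and Guan name the slowness of this algorithm as the one drawback of their method. They suggest that the cost is the price of statistical efficiency, and they pose the problem of finding a faster algorithm.

The problem makes sense for every mixture of known components. The data enter through the $n\times K$ matrix of the values of the components at the observations, and one EM iteration takes time proportional to the size of this matrix. The accuracy to aim for is the minimax risk $R_n$ of the model at hand. It is not determined by the number of coefficients: for Bernstein polynomials of degree $m$ in each of $d$ variables, $K=(m+1)^d$, while for fixed $d$ the risk is at most $m^{d/2}/n$ up to logarithmic factors. We ask whether a single algorithm can come close to $R_n$, whatever the components are, for the cost of a few EM iterations.

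The general theory of Le Cam \cite{LeCam}, Birg\'e \cite{Birge} and Yang and Barron \cite{YB} relates minimax rates to metric entropy; see \cite{SN} for convex classes of bounded densities. Recently Compton et al.\ \cite{CLMQZ} proved the rate $K/n$, which is optimal for the worst choice of components, without any assumption on them. These estimators search or average over nets whose size is in general exponential. The maximum likelihood (ML) estimator solves a convex problem. It has good guarantees when the ratios of the components are bounded \cite{DS}, and it is minimax for Gaussian location mixtures of fixed dimension with sub-Gaussian mixing distributions \cite{WL}. Its fast computation for exponential family mixtures is studied in \cite{Zhang}. But ML can be suboptimal in large models \cite{BM}, and we shall see that it can fail completely for mixtures of known densities. Newton's recursion \cite{Newton}, known in online learning as Soft-Bayes \cite{OLL}, needs only one pass through the data. For arbitrary components the regret bound of \cite{OLL} gives it a risk of order $(K\log K/n)^{1/2}$.

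We answer the question affirmatively, up to a power of $\log(nK)$ and an additive $1/n$. We know of no earlier estimator with such a guarantee for all choices of components that runs even in time polynomial in $n$ and $K$.

The estimator repeatedly maximizes a concave approximate likelihood in which every component is clipped, at several scales, relative to the current estimate. The proof shows that a single clipping level, roughly $nR_n$, does three jobs. It is high enough that no density of the model loses much mass (Lemma \ref{lem:bias}). It is low enough that the Hellinger entropy at one radius controls the empirical criterion (Lemma \ref{lem:dev}). It is also low enough that the criterion can be maximized in logarithmically many passes (Lemma \ref{lem:opt}). The first two facts are the main new steps.

Several ingredients are borrowed. Damped updates of a mixture appear in \cite{LB}, and truncation of likelihood ratios is standard in the theory of output statistics \cite{HV}. The inner iteration is a form of stochastic dual coordinate ascent \cite{SZ}, and the last step is the progressive mixture rule \cite{Yang,Catoni}. The proofs use Maurey's sampling argument \cite{Pisier}, and a comparison of greedy distances with entropy through volumes, as in \cite{LS}.

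Section \ref{sec:method} defines the estimator and Section \ref{sec:results} states the risk bounds. Section \ref{sec:compare} compares the method with ML and EM, and Section \ref{sec:conclusion} discusses its limitations. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Notations}

Let $\beta_1,\ldots,\beta_K$ be densities with respect to a $\sigma$-finite measure, which we omit from integrals. The sample space is the set on which $\bar\beta=K^{-1}\sum_i\beta_i$ is positive. The model $\F$ consists of the mixtures $f_{\bm p}=\sum_ip_i\beta_i$, where $\bm p$ is a probability vector. In the Bernstein model of degree $\bm m=(m_1,\ldots,m_d)$ the components are
$$
\prod_{j=1}^d\beta_{m_ji_j}(t_j),\quad 0\le i_j\le m_j,\qquad\text{where}\quad \beta_{mi}(t)=(m+1)\binom mi t^i(1-t)^{m-i}.
$$
There $K=\prod_j(m_j+1)$ and $\bar\beta=1$ on $[0,1]^d$.

We observe $n\ge3$ independent variables with density $f$ and write $Ph=\int fh$. For nonnegative integrable $u,v$ let $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$. The minimax risk of the model, over all estimators, is
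$$
R_n=\inf_{\tilde f}\ \sup_{f\in\F}\E H^2(f,\tilde f).
$$
Put
$$
L=\log(nK),\qquad J=\lceil\log_2n\rceil,\qquad T=\lceil L^3\rceil,\qquad n_0=\lfloor n/(2T)\rfloor .
$$
The letters $C,c$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

Let $\tilde\beta_i=(1-1/n)\beta_i+\bar\beta/n$, and let $\Ft\subset\F$ be the set of mixtures $\tilde f_{\bm p}=\sum_ip_i\tilde\beta_i$. Every $g\in\Ft$ lies between $\bar\beta/n$ and $K\bar\beta$. Hence
\begin{equation}\label{eq:ratio}
|\log(g/g')|\le L\quad\text{for } g,g'\in\Ft.
\end{equation}
Also $H^2(f_{\bm p},\tilde f_{\bm p})\le\int|f_{\bm p}-\tilde f_{\bm p}|\le 2/n$.

\subsection{Clipped Approximate Likelihood Estimation}\label{sec:clip}

Each component is used at $J$ scales. Given a current estimate $g\in\Ft$ and a clipping level $\tau\ge1$, define for $e=(i,l)$, $1\le i\le K$, $1\le l\le J$,
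$$
s_e=J2^{-l},\qquad b_e=s_e\tilde\beta_i,\qquad \kappa_e=\min(b_e/g,\ \tau).
$$
A vector subscript denotes linear extension. Thus, for $a=(a_e)$, we write $s_a=\sum a_es_e$, $b_a=\sum a_eb_e$ and $\kappa_a=\sum a_e\kappa_e$. Let
$$
\phi(u)=\tfrac32-\tfrac16(4-u)_+^2,\qquad u\ge0 .
$$
This function is concave, nondecreasing and $4/3$-Lipschitz, with values in $[-7/6,3/2]$. On $[0,4]$ it equals $(u-1)-(u-1)^2/6$.

A probability vector $\pi=(\pi_e)$ determines the updated estimate
\begin{equation}\label{eq:update}
g^+=\frac{5g+b_\pi}{5+s_\pi}\in\Ft .
\end{equation}
Since $b_\pi/g\ge\min(\kappa_\pi,4)$ and $y-y^2\le\log(1+y)\le y$ for $y\ge-1/2$,
\begin{equation}\label{eq:minor}
\log(g^+/g)\ge\{\phi(\kappa_\pi)-s_\pi+1\}/6 .
\end{equation}
For a block of observations $x_1,\ldots,x_{n_0}$ we therefore define the clipped approximate log-likelihood, with an entropy penalty, by
\begin{equation}\label{eq:crit}
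\ell(\pi)=\sum_{j=1}^{n_0}\{\phi(\kappa_\pi(x_j))-s_\pi+1\}-6\tau\sum_e\pi_e\log(KJ\pi_e).
\end{equation}
It is approximately maximized as follows. Start with $\alpha_1=\cdots=\alpha_{n_0}=0$ and $\pi_e\propto\exp\{-n_0s_e/(6\tau)\}$. At each step draw $j$ uniformly from $\{1,\ldots,n_0\}$, set
\begin{equation}\label{eq:iter}
\alpha'=\frac{(4-\kappa_\pi(x_j))_+}{3},\qquad
\pi_e\leftarrow\pi_e\exp\Big\{\frac{(\alpha'-\alpha_j)\kappa_e(x_j)}{6\tau}\Big\},\qquad
\alpha_j\leftarrow\alpha',
\end{equation}
and renormalize $\pi$. A \emph{round} consists of $4n_0J$ such steps followed by the update \eqref{eq:update}.

Take $T$ disjoint blocks of size $n_0$ from the first $\lfloor n/2\rfloor$ observations. Starting at $g=\bar\beta$, perform one round on each block in turn, and call the result $g^{(\tau)}$. If $n_0=0$, put $g^{(\tau)}=\bar\beta$.

\subsection{Clipping Levels and Degrees}\label{sec:agg}

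Compute the candidates $g^{(\tau)}$ for $\tau=1,2,4,\ldots,2^J$. Let $y_1,\ldots,y_{n'}$ be the last $n'=\lceil n/2\rceil$ observations. The estimator is
\begin{equation}\label{eq:final}
\hat f=\frac1{n'}\sum_{t=0}^{n'-1}\sum_\tau w_t(\tau)g^{(\tau)},\qquad
w_t(\tau)\propto\prod_{j\le t}g^{(\tau)}(y_j),\quad \sum_\tau w_t(\tau)=1 .
\end{equation}
It belongs to $\F$, and the algorithm returns its coefficients.

For the Bernstein model with an unknown common degree, let $\bar m$ be a power of two. Compute the candidates for each degree $m=1,2,4,\ldots,\bar m$ and use all of them in \eqref{eq:final}. We denote this estimator by $\hat f_{\rm B}$.

\section{Risk Bounds}\label{sec:results}

The analysis uses one property of the model. It involves an integer $N\ge1$ that the algorithm does not know.

\begin{assump}
The set $\Cone=\{sg:\ 0\le s\le1,\ g\in\Ft\}$ can be covered by at most $e^N$ sets, each of squared Hellinger diameter at most $N/n$.
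\end{assump}

This is no restriction, because the minimax risk itself supplies such an $N$.

\begin{lemma}\label{lem:entropy}
For any components, Condition (A) holds with some $N\le CL^2(nR_n+1)$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\beta_1,\ldots,\beta_K$ be any densities, let $n\ge3$, and let $f$ be any density on $\{\bar\beta>0\}$.
\begin{itemize}
\item[(i)] Given the values of the components at the observations, the coefficients of $\hat f$ are computed with $O(nK\log^3n)$ arithmetic operations, comparisons, exponentials and random draws of an index.
\item[(ii)] If Condition (A) holds, then
$$
\E H^2(f,\hat f)\le C\Big\{L\min_{g\in\F}H^2(f,g)+L^7\frac Nn\Big\}.
$$
\item[(iii)] Consequently, with no condition on the components,
\begin{equation}\label{eq:main}
\E H^2(f,\hat f)\le C\Big\{L\min_{g\in\F}H^2(f,g)+L^9\Big(R_n+\frac1n\Big)\Big\}.
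\end{equation}
\end{itemize}
The expectations are over the sample and the random draws, and all constants are universal.
\end{theorem}

\begin{rem}
In the Bernstein model $L=\log n+\sum_j\log(m_j+1)$, and the theorem is uniform in $d$ and $\bm m$. For bounded degrees and $\log n=O(d)$, the factor lost against $R_n+1/n$ is polynomial in $d$, although $K$ is exponential in $d$.
\end{rem}

\begin{rem}
The theorem also covers nonparametric mixtures of a family of positive densities. Suppose the family has $K$ members such that every member is within $H^2\le1/n$ of one of them. By joint convexity of $H^2$, every mixture is within $1/n$ of the finite model that they generate. The minimax risk of this submodel is no larger than that of the full model, so \eqref{eq:main} gives the same guarantee for the full model. For a Hellinger-Lipschitz family indexed by a fixed bounded subset of a Euclidean space, $K$ is polynomial in $n$.
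\end{rem}

Let $\F_m$ be the Bernstein model on $[0,1]^d$ with all degrees equal to $m$.

\begin{corollary}\label{cor:bern}
Let $K=(\bar m+1)^d$ and $L=\log(nK)$. The estimator $\hat f_{\rm B}$ costs $O(nK\log^3n)$ operations in the sense of Theorem \ref{thm:main}. For every density $f$ on $[0,1]^d$,
$$
\E H^2(f,\hat f_{\rm B})\le C_d\min_{1\le m\le\bar m}\Big\{L\min_{g\in\F_m}H^2(f,g)+L^{8+d/2}\,\frac{m^{d/2}}n\Big\},
$$
where $C_d$ depends only on $d$. In particular, fix $d$ and suppose that for some $k>0$ and all large $m$ there is $f_m\in\F_m$ with $|f_m-f|\le C_fm^{-k/2}f$. If $n^{2/(2k+d)}\le\bar m\le2n^{2/d}$, then
$$
\E H^2(f,\hat f_{\rm B})=O\{n^{-2k/(2k+d)}(\log n)^{8+d/2}\}.
$$
\end{corollary}

\begin{rem}
The approximation condition is the one assumed by Wang and Guan. By their Lemma 3.1 it holds for densities of H\"older smoothness $k$ that are bounded away from zero. The choice $n^{2/d}\le\bar m\le2n^{2/d}$ does not require $k$. On H\"older balls of such densities the minimax rate is $n^{-2k/(2k+d)}$ \cite{Birge,YB}, so the power of $n$ cannot be improved. For the same reason the rate $\log n/n$ stated in \cite{WG}, which we do not use, cannot hold uniformly on these balls.
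\end{rem}

\section{Comparison with Maximum Likelihood and EM}\label{sec:compare}

Two elementary examples show why both the criterion and the algorithm were changed. In the first, no way of computing the ML estimate could give \eqref{eq:main}. In the second, EM is slow in the simplest Bernstein model.

\begin{proposition}\label{prop:em}
(i) For every $n\ge3$ there is a model with $K=n^3+1$ and $R_n\lesssim1/n$, and a density $f$ in it, such that every ML estimate has squared Hellinger distance at least $2-2n^{-1/2}$ from $f$ with probability one.

(ii) In the Bernstein model with $d=m=1$, let $f(x)=2(1-x)$ and let $f^{(t)}$ be the $t$-th EM iterate from equal weights. For all large $n$ and $1\le t\le(n/\log n)^{1/2}$,
$$
\E H^2(f,f^{(t)})\ge c/(t\log n)^2 .
$$
\end{proposition}

In (ii), EM thus needs at least $n^{1/2-o(1)}$ iterations to reach the risk $n^{-1+o(1)}$ that $\hat f$ attains for the cost of $O(\log^3n)$ iterations.

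\section{Concluding Remarks}\label{sec:conclusion}

Up to logarithmic factors and an additive $1/n$, minimax accuracy in a mixture of known densities costs no more than one EM iteration. The result has three limitations. First, the power of the logarithm is large and comes partly from sample splitting. We have not optimized it, and we make no claim about performance in small samples. Second, the benchmark is the minimax risk of the whole model. Adaptation to every sparse submodel is not claimed. Third, the cost is linear in $K$, which in the Bernstein model is exponential in the dimension and is set by the largest degree tried.

\appendix

\section{Mathematical Preparation}

We use two groups of standard facts \cite{LT,BLM}.

\medskip\noindent
\textbf{(F1)} Let $\Pn$ be the empirical measure of independent $x_1,\ldots,x_{n_0}$ with law $P$. Let $h$ range over a separable class with $|h|\le3/2$ and $Ph^2\le\sigma^2$. Put $\Gamma=\E\sup_h|n_0^{-1}\sum_j\epsilon_jh(x_j)|$, with independent random signs $\epsilon_j$. By symmetrization and contraction, $\E\sup_h\Pn h^2\le\sigma^2+C\Gamma$. By Talagrand's inequality, with probability at least $1-e^{-z}$,
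$$
\sup_h|(\Pn-P)h|\lesssim\Gamma+\sigma\sqrt{z/n_0}+z/n_0 .
$$

\noindent
\textbf{(F2)} For a bounded set $S$ in a Euclidean space let $W(S)=\E\sup_{y\in S}\langle\xi,y\rangle$, with $\xi$ standard normal. By the Sudakov--Fernique inequality, a $\lambda$-Lipschitz map multiplies $W$ by at most $\lambda$. If $S=S_1\cup\cdots\cup S_q$ lies in the centered ball of radius $R$, then Gaussian concentration gives $W(S)\le\max_iW(S_i)+R\sqrt{2\log q}$. For such $S$ we also have $\E\sup_{y\in S}|\langle\epsilon,y\rangle|\lesssim W(S)+R$.

\medskip
For densities $u,v$ we have $u-v=2\sqrt v(\sqrt u-\sqrt v)+(\sqrt u-\sqrt v)^2$ and $u\le2v+2(\sqrt u-\sqrt v)^2$. So, for bounded $h$,
\begin{align}
\Big|\int(u-v)h\Big|&\le2H(u,v)\Big(\int vh^2\Big)^{1/2}+\|h\|_\infty H^2(u,v),\label{eq:H1}\\
\int u|h|&\le2\int v|h|+2\|h\|_\infty H^2(u,v).\label{eq:H2}
\end{align}

\begin{lemma}\label{lem:pot}
Let $f,f_0,g$ be densities with $|\log(f_0/g)|\le L$, where $L\ge1$. Put $\eta_0=H^2(f,f_0)$, $\eta=H^2(f,g)$ and $\Phi(g)=\int f\log(f_0/g)$. Then
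$$
\eta/4-CL\eta_0\le\Phi(g)\le CL(\eta+\eta_0).
$$
\end{lemma}

\begin{proof}
Let $z=\log(f_0/g)$ and $\eta'=H^2(f_0,g)=\int f_0(1-e^{-z/2})^2$. Then $\eta/2-\eta_0\le\eta'\le2\eta+2\eta_0$. For $|z|\le L$,
$$
z-1+e^{-z}\lesssim L(1-e^{-z/2})^2,\qquad z^2\lesssim L^2(1-e^{-z/2})^2 .
$$
Hence $\int f_0z\lesssim L\eta'$ and $\int f_0z^2\lesssim L^2\eta'$, and \eqref{eq:H1} gives the upper bound.

For the lower bound let $h=\min(z,2)$. Then $h\ge2(1-e^{-z/2})$ and $|h|\lesssim|1-e^{-z/2}|$, so $\int f_0h\ge\eta'$ and $\int f_0h^2\lesssim\eta'$. By \eqref{eq:H1},
$\Phi(g)\ge\int fh\ge\eta'-C\sqrt{\eta_0\eta'}-L\eta_0\ge\eta'/2-CL\eta_0$.
\end{proof}

\section{Proof of Lemma \ref{lem:entropy}}

Let $\rho=R_n+1/n$ and take an estimator whose risk is at most $\rho$ on $\F$. Suppose that $g_1,\ldots,g_q\in\Ft$ have pairwise squared distances in $(16\rho,512\rho]$. By Markov's inequality, choosing the $g_a$ nearest to the estimate identifies the true one with error probability at most $1/4$. By \eqref{eq:ratio} and Lemma \ref{lem:pot} with $f=f_0$, the pairwise Kullback--Leibler divergences are at most $CL\rho$. Fano's inequality gives
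$$
\tfrac34\log q\le\log2+CnL\rho\lesssim Ln\rho .
$$
Taking a maximal separated subset, we conclude that a subset of $\Ft$ of squared diameter at most $512\rho$ splits into at most $\exp(CLn\rho)$ sets of squared diameter at most $64\rho$.

For $1/n\le t\le1-1/n$ let $f^t_{\bm p}=tf_{\bm p}+(1-t)\bar\beta\in\Ft$ and $H_t(\bm p,\bm q)=H(f^t_{\bm p},f^t_{\bm q})$. Suppose that $t\le t'\le2t$ and $1-t'\ge(1-t)/2$. Then $f^{t'}_{\bm p}\ge f^t_{\bm p}/2$ and $|f^{t'}_{\bm p}-f^{t'}_{\bm q}|\le2|f^t_{\bm p}-f^t_{\bm q}|$. Since $H^2(u,v)=\int(u-v)^2/(\sqrt u+\sqrt v)^2$, it follows that $H_{t'}^2\le8H_t^2$.

At $t=1/n$ the whole simplex has squared diameter at most $2/n\le64\rho$. We reach $t=1-1/n$ in $O(\log n)$ steps of the above kind, first doubling $t$ and then halving $1-t$. After each step we split every cell to restore the bound $64\rho$. This covers $\Ft$ by $\exp(CL^2n\rho)$ sets of diameter at most $8\sqrt\rho$.

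Finally, $H(sg,s'g')\le H(g,g')+|\sqrt s-\sqrt{s'}|$. Dividing the range of $\sqrt s$ into $\lceil\sqrt n\rceil$ equal intervals, we cover $\Cone$ by $\exp(CL^2n\rho)$ sets of squared diameter at most $81\rho$. Take $N=\lceil CL^2n\rho\rceil$ with $C\ge81$. \qed

\section{The Bias of Clipping}

\begin{lemma}\label{lem:half}
Assume (A) and let $\bm q$ be a probability vector. The indices $i$ for which
$$
\sigma_i:=\int\tilde\beta_i\,1\{\tilde\beta_i>576N\tilde f_{\bm q}\}\le32N/n
$$
have total $\bm q$-mass at least $1/2$.
\end{lemma}

\begin{proof}
Suppose not, and let $\bm q'$ be $\bm q$ conditioned on the other indices. Then $\tilde f_{\bm q'}\le2\tilde f_{\bm q}$. Put $M=9N$, draw $i_1,\ldots,i_{2M}$ independently from $\bm q'$, and write $h_a=\tilde\beta_{i_a}$. The sets $S_a=\{h_a>4\sum_{a'\ne a}h_{a'}\}$ are disjoint.

Condition on $i_a$. If $h_a(x)>576N\tilde f_{\bm q}(x)$, then by Markov's inequality $x\notin S_a$ has probability at most $16M\tilde f_{\bm q}(x)/h_a(x)\le1/4$. So the expected $h_a$-mass of such points outside $S_a$ is at most $\sigma_{i_a}/4$. By Markov's inequality again, with probability at least $1/2$,
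\begin{equation}\label{eq:own}
\int_{S_a}h_a\ge\sigma_{i_a}/2>16N/n .
\end{equation}
Hence there is an outcome with a set $I$ of $M$ indices $a$ that satisfy \eqref{eq:own}.

By the Gilbert--Varshamov bound, $I$ has at least $e^{M/8}>e^N$ subsets whose pairwise symmetric differences have size at least $M/4$. For such a subset $A$ let $u_A=M^{-1}\sum_{a\in A}h_a\in\Cone$. If $a\in A\setminus B$, then on $S_a$ we have $u_A\ge h_a/M$ and $u_B\le h_a/(4M)$, so $(\sqrt{u_A}-\sqrt{u_B})^2\ge h_a/(4M)$. Therefore, for $A\neq B$,
$$
H^2(u_A,u_B)>\frac M4\cdot\frac1{4M}\cdot\frac{16N}n=\frac Nn .
$$
This contradicts (A).
\end{proof}

Lemma \ref{lem:half} controls only half of the mass, and rare components can indeed have much larger ratios. This is why the estimator uses $J$ scales.

\begin{lemma}\label{lem:bias}
Assume (A) and let $\tau\ge1152JN$. For $f_0,g\in\Ft$ there is a probability vector $\pi^*$ with $s_{\pi^*}\le1$ such that, for every density $f$,
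$$
P\phi(\kappa_{\pi^*})\ge H^2(f,g)/8-C\{H^2(f,f_0)+N/n\}.
$$
\end{lemma}

\begin{proof}
Write $f_0=\tilde f_{\bm q_1}$. Given $\bm q_l$, let $\bm p_l$ be $\bm q_l$ conditioned on the set of indices in Lemma \ref{lem:half}. Then $\bm p_l\le2\bm q_l$, so $\bm q_{l+1}=2\bm q_l-\bm p_l$ is a probability vector. For every $l$,
$$
\bm q_1=\sum_{l'<l}2^{-l'}\bm p_{l'}+2^{1-l}\bm q_l,\qquad\text{hence}\qquad\tilde f_{\bm q_l}\le2^{l-1}f_0 .
$$
Set $\pi^*_{(i,l)}=p_l(i)/J$. Then $b_{\pi^*}=\sum_{l\le J}2^{-l}\tilde f_{\bm p_l}\le f_0$ and $s_{\pi^*}=1-2^{-J}\in[1-1/n,1]$.

For $e=(i,l)$, wherever $\tilde\beta_i\le576N\tilde f_{\bm q_l}$ we have $b_e\le288JNf_0\le\tau f_0/4$. Thus the function
$$
h=1-f_0^{-1}\sum_e\pi^*_eb_e1\{b_e\le\tau f_0/4\}
$$
satisfies $0\le h\le1$ and $\int f_0h\le33N/n$. If $b_e\le\tau f_0/4$, then $\kappa_e\ge(b_e/f_0)\min(f_0/g,4)$. Consequently $\kappa_{\pi^*}\ge(1-h)\min(f_0/g,4)$, and
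$$
\phi(\kappa_{\pi^*})\ge\phi(f_0/g)-\tfrac{16}3h .
$$
Put $\eta_0=H^2(f,f_0)$. By \eqref{eq:H2}, $Ph\lesssim N/n+\eta_0$.

It remains to bound $P\phi(f_0/g)$. The expression $u\phi(u)-(u-1)$ equals $(u-1)^2(1-u/6)$ for $u\le4$ and $u/2+1$ for $u>4$. So it is at least $(\sqrt u-1)^2/3$. Also $u\phi(u)^2\lesssim(\sqrt u-1)^2$. Take $u=f_0/g$ and integrate against $g$. With $\eta'=H^2(f_0,g)$ this gives $\int f_0\phi(f_0/g)\ge\eta'/3$ and $\int f_0\phi(f_0/g)^2\lesssim\eta'$. By \eqref{eq:H1},
$$
P\phi(f_0/g)\ge\eta'/4-C\eta_0\ge H^2(f,g)/8-C\eta_0 .\qedhere
$$
\end{proof}

\section{Uniform Deviation of the Clipped Criterion}

Fix $g\in\Ft$ and $\tau$, and put $\eta=H^2(f,g)$. Let $c_e=\int(b_e-g\kappa_e)\ge0$ be the mass removed by clipping, and $c_a=\sum a_ec_e$. For a probability vector $\pi$ define, with $u=\min(\kappa_\pi,4)$,
$$
D(\pi)=s_\pi-1-\int g\phi(\kappa_\pi)=\int(b_\pi-gu)+\frac16\int g(u-1)^2 .
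$$
Both terms on the right are nonnegative, and $|\phi(u)|\le\frac76|u-1|$. With \eqref{eq:H2} we obtain
\begin{equation}\label{eq:D}
c_\pi\le D(\pi)\lesssim J,\qquad\int g\phi(\kappa_\pi)^2\lesssim D(\pi),\qquad P\phi(\kappa_\pi)^2\lesssim D(\pi)+\eta .
\end{equation}

\begin{lemma}\label{lem:dev}
Assume (A), $\tau\ge JN$ and $n_0\ge1$. Let $M=\lceil C_1\tau L\rceil$, where $C_1$ is a sufficiently large universal constant, and let $r_0=ML/n_0$. With probability at least $1-1/n$, simultaneously for all probability vectors $\pi$,
$$
|(\Pn-P)\phi(\kappa_\pi)|\lesssim\sqrt{r_0\{D(\pi)+\eta+r_0\}} .
$$
\end{lemma}

\begin{proof}
Since $\phi$ is bounded we may assume $r_0\le1$. Then $N\le\tau\le M\le n$ and $JN/n\le r_0$. Fix $r\ge\eta+r_0$ and let $Q=\{\pi:D(\pi)\le r\}$, which we may suppose nonempty. Steps 1 to 4 bound the quantity $\Gamma$ of (F1) for the class $\{\phi(\kappa_\pi):\pi\in Q\}$.

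\medskip\noindent\emph{Step 1: sparse vectors.}
Let $\mathcal A$ be the set of vectors $a\ge0$ with $\sum a_e\le1$ and at most $M$ nonzero entries. Put $\psi_a=\min(\kappa_a,13)$ and
$$
Z=\sup_{a,a'\in\mathcal A}\{\Pn(\psi_a-\psi_{a'})^2-2P(\psi_a-\psi_{a'})^2\}\ge0 .
$$
Rounding the entries of $a$ down to multiples of $n^{-3}$ changes $\psi_a$ by at most $M\tau n^{-3}\le1/n$, and leaves $\exp(O(ML))$ vectors. If $0\le h\le1$, then $e^h\le1+2h$, so $\E\exp\{n_0(\Pn h-2Ph)\}\le1$. Apply this to $h=(\psi_a-\psi_{a'})^2/169$ and sum over the rounded pairs. Jensen's inequality gives $\E Z\lesssim r_0$.

In Steps 2 and 3, and in the first part of Step 4, the observations are fixed.

\medskip\noindent\emph{Step 2: the points at which $\phi$ is constant.}
For $G\subset\{1,\ldots,n_0\}$ let
$$
Q_G=\{\pi\in Q:\ \kappa_\pi(x_j)\le6\text{ for }j\in G,\quad\kappa_\pi(x_j)>4\text{ for }j\notin G\}.
$$
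We show that at most $(KJ)^M$ of these sets cover $Q$. Given $\pi\in Q$, let $a$ be the empirical distribution of $M$ independent draws from $\pi$. Then $\kappa_a(x_j)$ is an average of $M$ independent variables in $[0,\tau]$ with mean $\kappa_\pi(x_j)$. By Chernoff's bounds, it exceeds $5$ with probability at most $e^{-cM/\tau}$ if the mean is at most $4$. It is at most $5$ with probability at most $e^{-cM/\tau}$ if the mean exceeds $6$. Since $n_0e^{-cM/\tau}<1$, some outcome has $\pi\in Q_G$ with $G=\{j:\kappa_a(x_j)\le5\}$. There are at most $(KJ)^M$ possible vectors $a$.

\medskip\noindent\emph{Step 3: an approximating subspace.}
Fix $G$, and let $v_e=n_0^{-1/2}(\kappa_e(x_j))_{j\in G}\in\mathbb R^G$ and $v_a=\sum a_ev_e$. Put $\delta^2=C_2(r+Z)$, with $C_2$ a large universal constant, and $\Delta=12\delta\sqrt M$. We claim that there is a linear subspace $V\subset\mathbb R^G$ with
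\begin{equation}\label{eq:subspace}
\dim V<M,\qquad\sum_e\pi_e\operatorname{dist}(v_e,V)\le2\Delta\quad\text{for all }\pi\in Q_G .
\end{equation}

Suppose there is none. We choose indices $e_1,\ldots,e_M$ and weights $\lambda_1,\ldots,\lambda_M$ at random, one after another. At step $t$ let $V$ be the span of $v_{e_1},\ldots,v_{e_{t-1}}$ and let $d_e=\operatorname{dist}(v_e,V)$. Take $\pi\in Q_G$ with $\sum\pi_ed_e>2\Delta$. Then $\Sigma=\sum_{e:\,d_e\ge\Delta}\pi_ed_e$ exceeds $\Delta$. Among the indices with $d_e\ge\Delta$, choose $e_t=e$ with probability $\pi_ed_e/\Sigma$, and put $\lambda_t=\Delta/(Md_{e_t})$. Then
\begin{equation}\label{eq:greedy}
\lambda_t\le\frac1M,\qquad\lambda_td_{e_t}=\frac\Delta M,\qquad\E(\lambda_t1\{e_t=e\}\mid\text{past})\le\frac{\pi_e}M\quad\text{for all }e.
\end{equation}

For $y\in[0,1]^M$ let $a(y)\in\mathcal A$ have entries $a_e(y)=\sum_ty_t\lambda_t1\{e_t=e\}$, and write $a=a(1,\ldots,1)$. By \eqref{eq:greedy} and \eqref{eq:D}, $\E c_a\le r$. So $c_a\le2r$ with probability at least $1/2$. For $j\in G$, the terms $\lambda_t\kappa_{e_t}(x_j)$ lie in $[0,\tau/M]$ and have conditional means at most $6/M$. Using $e^h\le1+2h$ on $[0,1]$,
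$$
\E\exp\{(M/\tau)\kappa_a(x_j)\}\le(1+12/\tau)^M\le e^{12M/\tau}.
$$
Thus $\kappa_a(x_j)>13$ has probability at most $e^{-M/\tau}<1/(2n_0)$. We can therefore fix an outcome for which
\begin{equation}\label{eq:outcome}
c_{a(y)}\le2r,\qquad\kappa_{a(y)}(x_j)\le13\qquad\text{for all }j\in G,\ y\in[0,1]^M .
\end{equation}

By \eqref{eq:greedy}, the parallelotope $\{v_{a(y)}:y\in[0,1]^M\}$ has $M$-dimensional volume $(\Delta/M)^M=(12\delta/\sqrt M)^M$. An $M$-dimensional ball of radius $\delta$ has volume at most $(\sqrt{2\pi e}\,\delta/\sqrt M)^M$, and $12>e\sqrt{2\pi e}$. So the parallelotope contains more than $e^M\ge e^N$ points at mutual distances greater than $\delta$. Each function $b_{a(y)}/J$ belongs to $\Cone$. By (A), two of these points, say $v_{a'}$ and $v_{a''}$, satisfy
$$
H^2(b_{a'},b_{a''})\le JN/n\le r .
$$

We show that these two points are in fact close. Since $|\min(u,13)-\min(v,13)|\le2\sqrt{13}\,|\sqrt u-\sqrt v|$,
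$$
\int g\{\min(b_{a'}/g,13)-\min(b_{a''}/g,13)\}^2\le52r .
$$
By \eqref{eq:outcome}, $\int g\{\min(b_{a'}/g,13)-\psi_{a'}\}^2\le13c_{a'}\le26r$, and likewise for $a''$. Hence $\int g(\psi_{a'}-\psi_{a''})^2\lesssim r$. By \eqref{eq:H2} and $\eta\le r$, also $P(\psi_{a'}-\psi_{a''})^2\lesssim r$. Using \eqref{eq:outcome} once more,
$$
\|v_{a'}-v_{a''}\|^2\le\Pn(\psi_{a'}-\psi_{a''})^2\le Cr+Z,
$$
where $C$ does not depend on $C_2$. For large $C_2$ this is less than $\delta^2$, a contradiction. This proves \eqref{eq:subspace}.

\medskip\noindent\emph{Step 4: the width.}
Let $S$ and $S_G$ be the images of $Q$ and $Q_G$ under $\pi\mapsto n_0^{-1/2}(\phi(\kappa_\pi(x_j)))_{j\le n_0}$, and let $R=\sup_{y\in S}\|y\|$. On $S_G$ the coordinates outside $G$ are constant. So (F2) gives
$$
W(S_G)\le\tfrac43W(\{v_\pi:\pi\in Q_G\}).
$$
Let $o\in\mathbb R^G$ have all entries $n_0^{-1/2}$. Since $|u-1|\lesssim|\phi(u)|$ on $[0,6]$, we have $\|v_\pi-o\|\lesssim R$ on $Q_G$. With $\Pi$ the orthogonal projection onto $V$,
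$$
\langle\xi,v_\pi\rangle=\langle\Pi\xi,o\rangle+\langle\Pi\xi,v_\pi-o\rangle+\sum_e\pi_e\langle\xi,v_e-\Pi v_e\rangle .
$$
The first term has mean zero and does not depend on $\pi$. The second is at most $CR\|\Pi\xi\|$, and $\E\|\Pi\xi\|\le\sqrt M$. By \eqref{eq:subspace}, the third is at most $2\Delta$ times the largest absolute value of at most $KJ$ standard normal variables. Therefore $W(S_G)\lesssim(R+\delta)\sqrt{ML}$. By Step 2 and (F2), $W(S)$ satisfies the same bound.

Now average over the observations. By (F1) and \eqref{eq:D}, $\E R^2\lesssim r+\Gamma$. By Step 1, $\E\delta^2\lesssim r$. So (F2) gives
$$
\Gamma\lesssim n_0^{-1/2}\,\E\{W(S)+R\}\lesssim\sqrt{r_0(r+\Gamma)} .
$$
As $r\ge r_0$, it follows that $\Gamma\lesssim\sqrt{r_0r}$.

\medskip\noindent\emph{Step 5: conclusion.}
By (F1) with $z=CL$, we have $\sup_{\pi\in Q}|(\Pn-P)\phi(\kappa_\pi)|\lesssim\sqrt{r_0r}$ with probability at least $1-e^{-CL}$. Apply this to $r=2^i(\eta+r_0)$, $i=0,1,\ldots$. Since $D\lesssim J$ and $r_0\ge1/n$, only $O(L)$ values are needed, and for large $C$ the total failure probability is at most $1/n$. For each $\pi$ use the smallest of these values with $r\ge D(\pi)$.
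\end{proof}

\section{Convergence of the Iteration}

\begin{lemma}\label{lem:opt}
For any block of observations, the vector $\hat\pi$ obtained after $4n_0J$ steps of \eqref{eq:iter} satisfies $\E\{\max\ell-\ell(\hat\pi)\}\lesssim J$. The expectation is over the random draws.
\end{lemma}

\begin{proof}
Let $\phi^*(\alpha)=\frac32-4\alpha+\frac32\alpha^2$. For $u\ge0$ we have $\phi(u)=\min_{\alpha\ge0}\{\alpha u+\phi^*(\alpha)\}$, and the minimum is attained at $(4-u)_+/3\in[0,4/3]$. Define
$$
U(\alpha)=\sum_j\phi^*(\alpha_j)+6\tau\log\Big[\frac1{KJ}\sum_e\exp\Big\{\frac{\sum_j\alpha_j\kappa_e(x_j)-n_0(s_e-1)}{6\tau}\Big\}\Big].
$$
Throughout the iteration, $\pi_e$ is proportional to the $e$-th exponential in this formula. Put $u_j=\kappa_\pi(x_j)$. The Gibbs variational formula gives $U(\alpha)\ge\max\ell$ and
$$
U(\alpha)-\ell(\pi)=\sum_j\gamma_j,\qquad\gamma_j=\alpha_ju_j+\phi^*(\alpha_j)-\phi(u_j).
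$$

Suppose that $j$ is drawn, and let $z=\alpha'-\alpha_j$, so that $|z|\le4/3$. Direct calculation gives $\gamma_j=\frac32z^2+\alpha_j(u_j-4)_+$. When $u_j>4$ we have $z=-\alpha_j$. Hence
$$
z^2u_j\le4z^2+z^2(u_j-4)_+\le\tfrac83\gamma_j .
$$
Use $e^y\le1+y+y^2$ for $|y|\le1$, and $\sum_e\pi_e\kappa_e(x_j)^2\le\tau u_j$. The step changes $U$ by at most
$$
\phi^*(\alpha')-\phi^*(\alpha_j)+zu_j+z^2u_j/6=-\gamma_j+z^2u_j/6\le-\gamma_j/2 .
$$

So the expected decrease of $U$ in one step is at least $\{U(\alpha)-\ell(\pi)\}/(2n_0)$. This has two consequences. The expectation of $U-\max\ell$ contracts by the factor $1-1/(2n_0)$ at each step. Also, because $U$ cannot fall below $\max\ell$, we always have $U(\alpha)-\ell(\pi)\le2n_0\{U(\alpha)-\max\ell\}$. Evaluating $\ell$ at the uniform vector shows that $U(0)-\max\ell\lesssim n_0J$. Thus $\E\{\max\ell-\ell(\hat\pi)\}\lesssim n_0^2Je^{-2J}\le J$.
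\end{proof}

\section{Proof of Theorem \ref{thm:main}}

(i) One step of \eqref{eq:iter}, including the evaluation of $g(x_j)$, costs $O(KJ)$ operations, and so does the update \eqref{eq:update}. There are $4n_0JT(J+1)=O(nJ^2)$ steps in all. Formula \eqref{eq:final} costs $O(nKJ)$.

\medskip
(ii) If $n_0=0$ or $1152JN>n$, then $L^7N/n\ge c$ and the bound is trivial. Otherwise take $\tau$ in the grid with $1152JN\le\tau\le2304JN$. The quantity $r_0$ of Lemma \ref{lem:dev} then satisfies $JN/n\le r_0\lesssim L^6N/n$. Choose $f_0\in\Ft$ with
$$
\eta_0:=H^2(f,f_0)\le2\min_{g\in\F}H^2(f,g)+4/n,
$$
and let $\Phi(g)=P\log(f_0/g)$.

Consider one round. Condition on its starting value $g$, which is independent of the current block, and put $\eta=H^2(f,g)$. Define
$$
\Lambda(\pi)=P\phi(\kappa_\pi)-s_\pi+1=\int(f-g)\phi(\kappa_\pi)-D(\pi),
$$
and let $\Lambda_{n_0}(\pi)=\Pn\phi(\kappa_\pi)-s_\pi+1$. By \eqref{eq:H1} and \eqref{eq:D}, $\Lambda(\pi)\le C\eta-D(\pi)/2$. That is,
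\begin{equation}\label{eq:DL}
D(\pi)\le C\eta-2\Lambda(\pi)\quad\text{for all }\pi.
\end{equation}
Lemma \ref{lem:bias} gives $\Lambda(\pi^*)\ge\eta/8-C(\eta_0+r_0)$, and hence $D(\pi^*)\lesssim\eta+\eta_0+r_0$.

The penalty in \eqref{eq:crit} lies between $0$ and $6\tau\log(KJ)$. So by Lemma \ref{lem:opt}, $\Lambda_{n_0}(\hat\pi)\ge\Lambda_{n_0}(\pi^*)-\zeta$, where $\zeta\ge0$ and $\E\zeta\lesssim r_0$. On the event of Lemma \ref{lem:dev}, for any $\gamma\in(0,1/4]$,
$$
\Lambda(\hat\pi)\ge\Lambda(\pi^*)-\zeta-\gamma\{D(\hat\pi)+D(\pi^*)+2\eta\}-Cr_0/\gamma .
$$
Insert \eqref{eq:DL} for $D(\hat\pi)$, and take for $\gamma$ a small universal constant. This yields
$$
(1-2\gamma)\Lambda(\hat\pi)\ge\eta/16-C(\eta_0+r_0)-\zeta .
$$
The complementary event has probability at most $1/n$, and $\Lambda\ge-CJ$ always. Since $J/n\le r_0$,
$$
\E\{\Lambda(\hat\pi)\mid g\}\ge c\eta-C(\eta_0+r_0).
$$

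By \eqref{eq:minor}, $\Phi(g^+)\le\Phi(g)-\Lambda(\hat\pi)/6$. By \eqref{eq:ratio} and Lemma \ref{lem:pot}, $\eta\ge\Phi(g)/(CL)-\eta_0$. Therefore, with $c\le1$,
$$
\E\{\Phi(g^+)\mid g\}\le(1-c/L)\Phi(g)+C(\eta_0+r_0).
$$
Initially $\Phi(\bar\beta)\le L$. After $T\ge L^3$ rounds,
\begin{equation}\label{eq:cand}
\E\Phi(g^{(\tau)})\le Le^{-cL^2}+CL(\eta_0+r_0)\lesssim L(\eta_0+r_0),
\end{equation}
because $e^{-cL^2}\lesssim1/n\le r_0$.

Finally let $h_t=\sum_{\tau'}w_t(\tau')g^{(\tau')}$. The product $\prod_{t=0}^{n'-1}h_t(y_{t+1})$ telescopes to the average of the likelihoods of the candidates. So it is at least $(J+1)^{-1}\prod_jg^{(\tau)}(y_j)$. Take logarithms and expectations, and use the convexity of $\Phi$. This gives
\begin{equation}\label{eq:agg}
\E\Phi(\hat f)\le\frac1{n'}\sum_{t=0}^{n'-1}\E\Phi(h_t)\le\E\Phi(g^{(\tau)})+\frac{\log(J+1)}{n'} .
\end{equation}
The lower bound in Lemma \ref{lem:pot} now gives $\E H^2(f,\hat f)\lesssim L(\eta_0+r_0)$, which proves (ii).

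\medskip
(iii) Combine (ii) with Lemma \ref{lem:entropy}. \qed

\section{Proof of Corollary \ref{cor:bern}}

We first verify (A) for $\F_m$, $m\le\bar m$. The function $t\mapsto\beta_{mi}(\sin^2(t/2))$ is a cosine polynomial of degree $m$. For complex $t$ with imaginary part $y$ we have $|\sin(t/2)|^2+|\cos(t/2)|^2=\cosh y$. So the modulus of this function is at most $(m+1)\cosh^my\le(m+1)e^{my^2/2}$. Shifting the contour by $|y|=|\nu|/m$ bounds its $\nu$-th Fourier coefficient by $(m+1)e^{-\nu^2/(2m)}$.

Truncate each factor at frequency $C_d\sqrt{mL}$. Every component of $\F_m$, and hence every member of $\Cone$, is then uniformly within $1/n$ of a fixed linear space of dimension $q\le C_d(mL)^{d/2}$. The $L_1$ ball of radius $2$ in that space is covered by $(1+4n)^q$ balls of radius $1/n$. So $\Cone$ is covered by that many sets of $L_1$ diameter at most $4/n$. Since $H^2$ is at most the $L_1$ distance, (A) holds with $N\le C_dm^{d/2}L^{1+d/2}$.

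Apply \eqref{eq:cand} to a dyadic degree $m$; in the cases excluded there the asserted bound is trivial. The pooled candidates number $O(L^2)$ and all lie between $1/n$ and $K$. So \eqref{eq:agg} holds with this number in place of $J+1$, and Lemma \ref{lem:pot} applies to $\hat f_{\rm B}$. This proves the inequality for dyadic $m$. The models are nested, so rounding $m$ up to a power of two gives it for all $m\le\bar m$. The costs for successive dyadic degrees are bounded by a geometric sequence with sum $O(nK\log^3n)$.

For the last assertion, $H^2(f,f_m)\le\int(f_m-f)^2/f\le C_f^2m^{-k}$. Take $m=\lceil n^{2/(2k+d)}\rceil$. \qed

\section{Proof of Proposition \ref{prop:em}}

(i) On $\{0,1,\ldots,n^3\}$ let $\delta_i$ be the point mass at $i$. Let $\beta_0$ be uniform on $\{1,\ldots,n^3\}$, and let $\beta_i=n^{-1}\delta_i+(1-n^{-1})\delta_0$ for $1\le i\le n^3$. A mixture with mass $a$ at $0$ is within $L_1$ distance $2/n$ of $a\delta_0+(1-a)\beta_0$. Estimate $a$ by the frequency of $0$. The expected $\chi^2$-divergence of the estimated Bernoulli law from the true one is at most $1/n$, so $R_n\lesssim1/n$.

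Now let $f=\beta_0$. An ML estimate $g$ satisfies $n^{-1}\sum_j\beta_i(x_j)/g(x_j)\le1$ for all $i$, with equality when $\beta_i$ has positive weight. Taking $i=x_j$ gives $g(x_j)\ge n^{-2}$. For $i=0$ the left side is then at most $1/n$, so $\beta_0$ has weight zero. Thus $g$ gives mass $1/n$ to the support of $f$, and $\int\sqrt{fg}\le n^{-1/2}$.

\medskip
(ii) Let $p_t$ be the weight of the component $2x$, let $P_n$ be the empirical measure, and put $z=x/(1-x)$. The EM iteration is
$$
p_{t+1}=p_tP_n\{z/(1-p_t+p_tz)\}.
$$
Under $f$, $P(z>s)=(1+s)^{-2}$. So $y=\min(z,\sqrt n)$ has $Py\ge1-n^{-1/2}$ and $Py^2\lesssim\log n$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$
P_ny\ge1-C\sqrt{\log n/n}\qquad\text{and}\qquad P_ny^2\le C\log n .
$$
We have $z/(1-p+pz)\ge y/(1+py)$. By the Cauchy--Schwarz inequality, $P_n\{y/(1+py)\}\ge(P_ny)^2/(P_ny+pP_ny^2)$. On the above event and for large $n$, therefore,
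$$
1/p_{t+1}\le\big(1+C\sqrt{\log n/n}\big)/p_t+C\log n .
$$
It follows that $1/p_t\lesssim t\log n$ for $1\le t\le(n/\log n)^{1/2}$. Finally, $H(f,f^{(t)})\ge\frac12\int|f-f^{(t)}|=p_t/2$. \qed

\end{document}
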